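# Dual Stability and the Optimal Sample Complexity of Private Worst-Group Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-group risk minimization seeks one model that performs well on each of $m$ data distributions. For convex Lipschitz losses in dimension $d$, Zhou and Bassily (2024) determined the cost of differential privacy when the samples are split evenly in advance. They left open the optimal rate when the learner may choose where to sample. We settle this problem up to logarithmic factors: excess risk $\alpha$ under $(\varepsilon,\delta)$-privacy takes $\widetilde\Theta\big(\frac{m}{\alpha^2}+\frac{m+\sqrt d}{\alpha\varepsilon}\big)$ samples. The number of groups and the dimension therefore contribute additively. The algorithm rests on a node-wise argument stability bound for the *dual* variable, which lets us learn the sample allocation privately at a cost independent of $d$. We also obtain the optimal rates under pure privacy and for decentralized protocols without a trusted curator. Removing the curator multiplies the dimension term by $\min\{\sqrt m,1/\alpha\}$.

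## 1 Introduction

Agnostic federated learning [3] and group distributionally robust optimization [4] both lead to the minimax problem

$$\min_{x\in\mathcal X}R(x),\qquad R(x):=\max_{y\in\Delta_m}\sum_{i=1}^m y_iF_i(x),\qquad F_i(x):=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi).\tag{1}$$

Here $\mathcal X\subset\mathbb R^d$, $\Delta_m$ is the probability simplex, and node $i$ supplies records from its own distribution $\mathcal D_i$ on request. The records often describe individuals, so it is natural to require differential privacy (DP).

Zhou and Bassily [2] gave two private algorithms for (1), listed in Table 1. The first is optimal if every node contributes equally many records. It pays the single-distribution privacy cost $\sqrt d/(\alpha\varepsilon)$ [18] once per node. The second pays that cost $1/\alpha$ times. Their paper closes by asking for the optimal rate in general.

If the optimal weights $y$ were public, we could sample in proportion to them and pay the privacy cost once. But these weights depend on the private data and on the optimal model. Publishing intermediate models in order to find them incurs the very cost we want to avoid.

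Our starting point is the viewpoint of Zhu, Shen, Du and Tao [1]. They regard a minimax learner as a function of $m$ local datasets, bound the movement of both its primal and dual arguments when local records are replaced, and convert this into a population guarantee. We resolve such a bound node by node. A node's influence on $\sqrt y$ turns out to be controlled by the largest weight that the node is allowed to receive. We can therefore publish a noisy dual solution, lower the allowed weights, reallocate the samples, and repeat with less noise.

**Table 1.** Samples needed for expected excess risk $\alpha$. Tildes hide factors polylogarithmic in $m$, $1/\alpha$ and, when $\delta>0$, $1/\delta$.

| Case | Privacy | Bound |
|---|---|---|
| Curator, equal allocation | $(\varepsilon,\delta)$ | $\widetilde\Theta\big(\frac m{\alpha^2}+\frac{m\sqrt d}{\alpha\varepsilon}\big)$ [2] |
| Curator, adaptive | $(\varepsilon,\delta)$ | $\widetilde O\big(\frac m{\alpha^2\varepsilon^2}+\frac{\sqrt d}{\alpha^2\varepsilon}\big)$ [2] |
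| Curator, adaptive | $(\varepsilon,\delta)$ | $\widetilde\Theta\big(\frac m{\alpha^2}+\frac{m+\sqrt d}{\alpha\varepsilon}\big)$ [Thms. 3, 5] |
| Curator, adaptive | $(\varepsilon,0)$ | $\widetilde\Theta\big(\frac m{\alpha^2}+\frac{m+d}{\alpha\varepsilon}\big)$ [Thms. 3, 5] |
| Decentralized, adaptive | $(\varepsilon,\delta)$ | $\widetilde\Theta\big(\frac m{\alpha^2}+\frac{m+\sqrt d\min\{\sqrt m,1/\alpha\}}{\alpha\varepsilon}\big)$ [Thms. 4, 5] |

The paper makes three contributions.

- *The optimal rate with a curator.* We answer the question of [2], for both approximate and pure privacy. The dimension term under approximate privacy improves by a factor $\min\{m,1/\alpha\}$.
- *Private allocation through dual stability.* We find a near-optimal mixture of the nodes with a number of samples that does not depend on $d$.
- *The price of decentralization.* We give matching bounds when every message sent by a node must be private. The lower bound allows full interaction and adaptive sampling.

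## 2 Related Work

**Learning from several distributions.** Without privacy, the convex problem has sample complexity $\widetilde\Theta(m/\alpha^2)$ [5, 6]. Sampling in proportion to upper bounds, or caps, on the mixture weights appears in work on VC classes [7, 8]. There the caps grow as the algorithm runs. Ours start at one and shrink, and they must be private.

**Private minimax optimization.** The closest work is [2], which already uses an entropy-regularized saddle point and proves stability of its primal part. Bassily, Guzmán and Menart [9, 10] obtain optimal rates for saddle problems with one distribution. Applied directly to (1), their results consume one record from every node per sample, which is an equal allocation. Cairney-Leeming, Sanyal and Lampert [11] adapt minibatch sizes and clipping on fixed datasets. Optimal rates without a curator are known for the average risk [12, 13].

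**Stability and generalization.** The replace-one argument goes back to [14]. It was developed for saddle problems in [15, 16] and for node-wise datasets in [1]. We prove the versions we need. We also use the localization scheme of Feldman, Koren and Talwar [17], as [2] does. Other borrowed tools are credited where they appear.

## 3 Problem Formulation

### 3.1 Basic Assumptions

**Notations.** The norm $\|\cdot\|$ is Euclidean. Square roots of vectors and inequalities between vectors are coordinatewise. We write $\mathrm{Ent}(y)=-\sum_i y_i\ln y_i$. Throughout, $m\ge2$, $0<\varepsilon\le1$, $0\le\delta\le1/2$ and $0<\alpha\le1/128$.

**Assumption 1 (Convex Lipschitz losses).** The set $\mathcal X$ is compact and convex with diameter at most $1$. Each $f_i(x;\xi)$ is measurable in $\xi$, convex and $1$-Lipschitz in $x$, and takes values in $[0,1]$ on $\mathcal X$.

**Remark 1.** No smoothness is assumed. Subgradients refer to a convex $1$-Lipschitz extension to $\mathbb R^d$. For diameter $D$, Lipschitz constant $G$ and range $[0,B]$, the upper bounds hold with $\alpha/\max\{GD,B\}$ in place of $\alpha$.

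### 3.2 Adaptive Sampling and Privacy

Each node holds a stream of records. An algorithm reads prefixes of the streams, choosing adaptively where to read next. It has *budget* $N$ if it never reads more than $N$ records in total. It is *$\alpha$-accurate* if its output satisfies $\mathbb ER(\hat x)-\min R\le\alpha$ whenever the streams are independent and stream $i$ is i.i.d. from $\mathcal D_i$.

**Definition 1 (Privacy).** Two inputs are neighboring if they differ in one record of one stream. A release is $(\varepsilon,\delta)$-DP if its laws $P,P'$ on any neighboring inputs satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

**Definition 2 (Trust models).**

1. In the *curator* model, the algorithm sees the records and its output must be DP.
2. In the *decentralized* model, nodes post a bounded number of messages to a public board, which also holds the public coins. The board determines who reads records, who speaks, and the output. A message depends only on the board and on the speaker's own records and coins. The entire board must be DP.

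**Remark 2.** Our algorithms remain private when their sampling schedule is published. Their privacy proofs also cover the convention of [2], which changes one entry in the sequence of drawn records. Our lower bounds use Definition 1, and they allow a curator to keep its schedule secret.

### 3.3 Proximal Problems and Weight Caps

Fix an internal accuracy $\tau\in(0,1/2]$. Let $\Lambda=\ln\frac{3m}{\tau\delta}$, omitting $\delta$ when $\delta=0$. Given a center $c\in\mathcal X$ and $\mu\in[\tau,2/\tau]$, define

$$r(x)=\tfrac\mu2\|x-c\|^2,\qquad L(x,y)=\sum_iy_iF_i(x)+r(x),\qquad g(y)=\min_{x\in\mathcal X}L(x,y).$$

Let $x(y)$ attain this minimum. Let $(x^*,y^*)$ be a saddle point of $L$ on $\mathcal X\times\Delta_m$, with value $P^*$. Then $x^*$ minimizes $R+r$. By localization (Lemma 2), it suffices to approximate $x^*$ for logarithmically many pairs $(c,\mu)$.

A *cap* is a positive vector $w$ with $\sum_iw_i\ge1$. Put

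$$\mathcal Y_w=\{y\in\Delta_m:y\le w\},\qquad V(w)=\max_{y\in\mathcal Y_w}g(y).$$

For a dataset $S=(S_1,\dots,S_m)$ with $|S_i|=n_i\ge1$, let $F_{S_i}$ be the empirical risk of node $i$. Define $L_S,g_S,x_S,V_S$ accordingly. Both $g$ and $g_S$ are concave and $1$-Lipschitz in the $\ell_1$ norm.

### 3.4 Algorithmic Stability

**Theorem 1 (Node-wise argument stability).** Let $S,S'$ differ in one record of node $i$.

a. For each fixed $y\in\Delta_m$,
$$\|x_S(y)-x_{S'}(y)\|\le\frac{2y_i}{\mu n_i},\qquad |g_S(y)-g_{S'}(y)|\le\frac{y_i}{n_i}.$$

b. For a cap $w$, let $\hat y_S$ maximize $g_S+\tau\,\mathrm{Ent}$ over $\mathcal Y_w$. Then
$$\big\|\sqrt{\hat y_S}-\sqrt{\hat y_{S'}}\big\|\le\frac{3\sqrt{w_i}}{\tau n_i}.$$

**Theorem 2 (Connection).** Let the $S_i\sim\mathcal D_i^{n_i}$ be independent. Fix $y\in\Delta_m$ with $\sum_iy_i^2/n_i\le1/n$.

a. $\mathbb E\|x_S(y)-x(y)\|^2\le\dfrac4{\mu^2n}$.

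b. With probability at least $1-\beta$, we have $g_S(y)\ge g(y)-\dfrac2{\mu n}-\sqrt{\dfrac{\ln(1/\beta)}{2n}}$.

Both theorems are proved in Appendix B.

## 4 Theoretical Results

We treat the curator model, the decentralized model and the lower bounds in turn. Their proofs are in Appendices C, D and E.

### 4.1 Results on the Curator Case

For $\theta\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal W_\theta$ be the set of caps whose entries are positive integer multiples of $\theta$ and satisfy $\sum_i(w_i-\theta)\le4$. Set

$$n=\Big\lceil\frac\Lambda{\tau^2}+\frac{68\Lambda}{\tau\varepsilon}\Big\rceil,\qquad n'=n+\Big\lceil\frac{\Lambda\sqrt d}{\tau\varepsilon}\Big\rceil.$$

For $w\in\mathcal W_\theta$, a *$(w,\theta)$-sample* consists of $n_i=nw_i/\theta$ fresh records from each node $i$.

> **Algorithm 1 (Cap shrinking).** Input: $c,\mu$. Initialize $\theta=1$ and $w=(1,\dots,1)$.
>
> 1. While $\theta>1/m$:
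>    - Draw a $(w,\theta)$-sample $S$ and compute $\hat y_S$ as in Theorem 1b.
>    - With $a=\sqrt{\theta/32}$, release $v=\sqrt{\hat y_S}+\mathcal N\big(0,\frac{a^2}{4\Lambda}I_m\big)$.
>    - Round $(v_i+a)^2$ up to a positive multiple of $\theta/2$. Let $w_i'$ be the minimum of this number and $w_i$.
>    - If $w'\notin\mathcal W_{\theta/2}$, return $c$. Otherwise set $(w,\theta)\leftarrow(w',\theta/2)$.
> 2. Draw a $(w,\theta)$-sample $S$. Release $\tilde y$ with density proportional to $\exp\big(\frac{\varepsilon n}{2\theta}g_S(y)\big)$ relative to the uniform measure on $\mathcal Y_w$.
> 3. Draw $S$ with $\lfloor n'\tilde y_i\rfloor+1$ fresh records from each node $i$. Return the projection onto $\mathcal X$ of $x_S(\tilde y)+\mathcal N\big(0,\frac{16\Lambda}{(\mu n'\varepsilon)^2}I_d\big)$.

**Theorem 3 (Population risk with a curator).** Under Assumption 1, there is an $\alpha$-accurate $(\varepsilon,\delta)$-DP curator algorithm with budget

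a. $\widetilde O\Big(\dfrac m{\alpha^2}+\dfrac{m+\sqrt d}{\alpha\varepsilon}\Big)$ if $\delta>0$;

b. $\widetilde O\Big(\dfrac m{\alpha^2}+\dfrac{m+d}{\alpha\varepsilon}\Big)$ if $\delta=0$.

**Remark 3. (i) Comparison.** With $N$ samples, part a gives excess risk $\widetilde O\big(\sqrt{m/N}+(m+\sqrt d)/(N\varepsilon)\big)$. For constant $\varepsilon$, this matches the non-private rate whenever $d\lesssim mN$. Equal allocation does so only for $d\lesssim N/m$.

**(ii) Why shrinking works.** At resolution $\theta$, Theorem 1b bounds the sensitivity of $\sqrt{\hat y_S}$ by $3\sqrt\theta/(\tau n)$. This is small enough to halve the resolution with the same $n$. The new cap does not overfit either. There are $e^{O(\Lambda/\theta)}$ possible caps, and the relevant deviations have probability $e^{-\Omega(\Lambda/\theta)}$. The dimension enters only in Step 3.

### 4.2 Results on the Decentralized Case

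Without a curator we use noisy gradient descent ascent with multiplicative weights, as in the fixed-dataset method of [2]. The new ingredient is that a node replaces its batch after a set number of gradient messages. Let $T=\lceil\tau^{-2}\rceil$, $\eta=T^{-1/2}$ and $q=\lceil T/m\rceil$.

- If $m\le T$, each node uses one batch of $b=\lceil\Lambda T+2\sqrt{\Lambda(T+4qd)}/\varepsilon\rceil$ records for both values and gradients. It replaces the batch after every $q$ of its own gradient messages.
- If $m>T$, each node keeps one batch of $b=\lceil\Lambda T+2\sqrt{\Lambda T}/\min\{\varepsilon,\tau\}\rceil$ records for values. Each gradient uses a fresh batch of $b'=\lceil4\sqrt{\Lambda d}/\varepsilon\rceil$ records.

> **Algorithm 2 (Descent ascent with batch renewal).** Input: $c,\mu$. Initialize $x_1=c$ and $y_1$ uniform. For $t=1,\dots,T$:
>
> 1. Each node $i$ posts $v_{t,i}$, its batch loss at $x_t$ plus $\mathcal N(0,1)$.
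> 2. A node $i_t\sim y_t$ is drawn publicly. It posts $\gamma_t$, its average batch subgradient at $x_t$ plus $\mathcal N(0,I_d/d)$.
> 3. Set $y_{t+1,i}\propto y_{t,i}e^{\eta v_{t,i}}$ and $x_{t+1}=\arg\min_{x\in\mathcal X}\big\{\langle\gamma_t,x\rangle+r(x)+\frac1{2\eta}\|x-x_t\|^2\big\}$.
>
> Return $\frac1T\sum_{t=1}^Tx_t$.

**Theorem 4 (Population risk without a curator).** Under Assumption 1 and for $\delta>0$, there is an $\alpha$-accurate $(\varepsilon,\delta)$-DP decentralized algorithm with budget

$$\widetilde O\Big(\frac m{\alpha^2}+\frac m{\alpha\varepsilon}+\frac{\sqrt d}{\alpha\varepsilon}\min\Big\{\sqrt m,\frac1\alpha\Big\}\Big).$$

**Remark 4. (i) Comparison.** Up to logarithms, this is never worse than either bound of [2], although it needs no curator. **(ii) Topology.** On any connected graph the board can be implemented by forwarding messages. The graph affects the communication cost but not the sample bound.

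### 4.3 Results on Optimality

**Theorem 5 (Lower bounds).** Let $\delta\le\varepsilon/\sqrt d$. In each case below, some problem satisfying Assumption 1 forces every $\alpha$-accurate $(\varepsilon,\delta)$-DP algorithm to have budget

a. $\Omega\big(\frac m{\alpha^2}+\frac{m+\sqrt d}{\alpha\varepsilon}\big)$ in the curator model;

b. $\Omega\big(\frac m{\alpha^2}+\frac{m+d}{\alpha\varepsilon}\big)$ in the curator model with $\delta=0$;

c. $\Omega\big(\frac m{\alpha^2}+\frac m{\alpha\varepsilon}+\frac{\sqrt d}{\alpha\varepsilon}\min\{\sqrt m,\frac1\alpha\}\big)$ in the decentralized model.

**Remark 5.** The non-private term and the single-distribution terms are known [5, 18, 19]. We include their proofs because they follow with little extra work. The additions are the term $m/(\alpha\varepsilon)$ and the decentralized term, both under adaptive sampling.

## 5 Conclusion

We determined the sample complexity of private convex worst-group risk minimization up to logarithmic factors. A curator who samples adaptively pays the dimension-dependent cost of privacy once. Without a curator the cost is $\min\{\sqrt m,1/\alpha\}$ times larger, and with equal allocation it is $m$ times larger.

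**Limitations.** We have not optimized the logarithms or separated the roles of $GD$ and $B$, and we report no experiments. The analysis of Algorithm 1 assumes exact convex optimization and exact log-concave sampling. Its pure-DP variant searches over exponentially many caps. The decentralized lower bound assumes that all messages are visible, so it does not apply to secure aggregation.

## References

[1] M. Zhu, L. Shen, B. Du, D. Tao. Stability and generalization of the decentralized stochastic gradient descent ascent algorithm. NeurIPS, 2023.

[2] X. Zhou, R. Bassily. Differentially private worst-group risk minimization. ICML, 2024.

[3] M. Mohri, G. Sivek, A. T. Suresh. Agnostic federated learning. ICML, 2019.

[4] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.

[5] T. Soma, K. Gatmiry, S. Jegelka. Optimal algorithms for group distributionally robust optimization and beyond. Preprint, 2022.

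[6] N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.

[7] Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. COLT, 2024.

[8] N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.

[9] R. Bassily, C. Guzmán, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT, 2023.

[10] R. Bassily, C. Guzmán, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: beyond Euclidean geometry. arXiv:2411.05198.

[11] M. Cairney-Leeming, A. Sanyal, C. Lampert. Adaptive sampling and clipping for private worst-case group optimization. arXiv:2602.10820.

[12] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. ICLR, 2023.

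[13] C. Gao, A. Lowy, X. Zhou, S. Wright. Private heterogeneous federated learning without a trusted server revisited. ICML, 2024.

[14] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[15] J. Zhang, M. Hong, M. Wang, S. Zhang. Generalization bounds for stochastic saddle point problems. AISTATS, 2021.

[16] Y. Lei, Z. Yang, T. Yang, Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. ICML, 2021.

[17] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.

[18] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.

[19] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

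[21] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[22] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[23] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[24] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[25] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[26] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS, 2018.

[27] J. Duchi, S. Shalev-Shwartz, Y. Singer, A. Tewari. Composite objective mirror descent. COLT, 2010.

[28] D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. JOTA, 1973.

[29] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.

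[30] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

# Appendix

## A Important Lemmas

**Lemma 1 (Standard mechanisms).**

a. [22, 23] Fix neighboring inputs. Suppose that, given the earlier releases, release $t$ is Gaussian with covariance $\sigma_t^2I$ under both inputs, with means at distance $\Delta_t$. If $\sum_t\Delta_t^2/\sigma_t^2\le\varepsilon_0^2/(4\Lambda)$ on every history, where $\varepsilon_0\le1\le\Lambda$, then the joint laws satisfy the $(\varepsilon_0,e^{-\Lambda})$-DP inequality.

b. [20] If one record changes a score $Q$ by at most $\Delta$, then sampling with density proportional to $e^{\varepsilon Q/(2\Delta)}$ is $(\varepsilon,0)$-DP.

**Lemma 2 (Localization, after [17]).** Suppose that for every $c\in\mathcal X$ and $\mu\in[\tau,2/\tau]$, a routine returns $x\in\mathcal X$ with $\mu\,\mathbb E\|x-x^*\|^2\le K\tau$, where $K\ge1$. Then $J=1+\lceil2\log_2(1/\tau)\rceil$ calls on fresh records give expected excess risk at most $(J+1)K\tau$.

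*Proof.* Choose any $z_0\in\mathcal X$. Call $j$ uses $c=z_{j-1}$ and $\mu_j=2^{j-1}\tau$. Let $z_j$ be its output and $z_j^*$ its exact solution. Optimality gives $R(z_1^*)\le\min R+\tau/2$ and, for $j\ge2$,

$$R(z_j^*)\le R(z_{j-1}^*)+\mu_{j-1}\|z_{j-1}^*-z_{j-1}\|^2.$$

The last term has expectation at most $K\tau$. Since $1/\tau\le\mu_J\le2/\tau$, we also have $\mathbb E[R(z_J)-R(z_J^*)]\le\sqrt K\tau$. Summing proves the claim. ∎

The next lemma is a form of the fingerprinting argument of [25].

**Lemma 3 (Fingerprinting).** Let $u$ be uniform on $[-s,s]^d$ with $0<s\le1$. Given $u$, let $\xi_1,\dots,\xi_n\in\{\pm1\}^d$ be i.i.d. with independent coordinates and mean $u$. Let $\phi$ be an $(\varepsilon,\delta)$-DP function of these records with $\|\phi\|\le M$, where $\delta\le\varepsilon/\sqrt d$. Then $\mathbb E\langle\phi,u\rangle\le3ns^2\varepsilon M$.

*Proof.* The polynomial $\psi_j(u)=\mathbb E[\phi_j\mid u]$ satisfies

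$$\partial_j\psi_j=\mathbb E\Big[\phi_j\sum_l\frac{\xi_{lj}-u_j}{1-u_j^2}\,\Big|\,u\Big].$$

Integration by parts gives $\mathbb E[u_j\psi_j]=\frac12\mathbb E[(s^2-u_j^2)\partial_j\psi_j]$. Hence $\mathbb E\langle\phi,u\rangle=\sum_l\mathbb EZ_l$, where

$$Z_l=\sum_j\kappa_j\phi_j(\xi_{lj}-u_j),\qquad 0\le\kappa_j=\frac{s^2-u_j^2}{2(1-u_j^2)}\le\frac{s^2}2.$$

Define $Z_l'$ in the same way, but compute $\phi$ with $\xi_l$ replaced by an independent copy. Both variables are bounded in absolute value by $s^2M\sqrt d$. Also $\mathbb EZ_l'=0$ and $\mathbb E(Z_l')^2\le s^4M^2/4$. So the positive and negative parts of $Z_l'$ have the same mean, which is at most $s^2M/4$. Applying DP to the two parts separately gives

$$\mathbb EZ_l\le(e^\varepsilon-e^{-\varepsilon})\frac{s^2M}4+2\delta s^2M\sqrt d\le3\varepsilon s^2M.\qquad∎$$

## B Proof of Stability and the Connection

*Proof of Theorem 1.* Let $h=F_{S_i'}-F_{S_i}$. On $\mathcal X$, this function is bounded by $1/n_i$ in absolute value and is $(2/n_i)$-Lipschitz.

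For part a, the bound on $g_S$ is immediate. Put $x=x_S(y)$ and $x'=x_{S'}(y)$. Adding the two strong convexity inequalities gives

$$\mu\|x-x'\|^2\le y_i\big(h(x)-h(x')\big)\le\frac{2y_i}{n_i}\|x-x'\|.$$

For part b, let $\Phi_S=L_S+\tau\,\mathrm{Ent}$. Let $(x,y)$ and $(x',y')$ be the saddle points of $\Phi_S$ and $\Phi_{S'}$ on $\mathcal X\times\mathcal Y_w$. Then $y=\hat y_S$ and $y'=\hat y_{S'}$. Both vectors are positive, because $\mathcal Y_w$ contains a positive vector and entropy has infinite slope at zero. First-order optimality gives

$$\Phi_S(x,y)-\Phi_S(x,y')\ge\tau\,\mathrm{KL}(y'\|y)\ge\tau\|\sqrt y-\sqrt{y'}\|^2,$$

$$\Phi_S(x',y)-\Phi_S(x,y)\ge\tfrac\mu2\|x-x'\|^2.$$

Write $A=\|x-x'\|$ and $B=\|\sqrt y-\sqrt{y'}\|$. Adding these inequalities and their counterparts for $S'$ yields

$$\mu A^2+2\tau B^2\le y_i'h(x)-y_ih(x')\le\frac{|y_i'-y_i|+2y_iA}{n_i}\le\frac{2\sqrt{w_i}}{n_i}(A+B).$$

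The last step uses $|y_i'-y_i|\le2\sqrt{w_i}\,B$ and $y_i\le\sqrt{y_i}\le\sqrt{w_i}$. Since $\mu\ge\tau$, we conclude that $\sqrt{A^2+B^2}\le2\sqrt{2w_i}/(\tau n_i)$. ∎

*Proof of Theorem 2.* Write $x_S=x_S(y)$. Let $S^{(i,l)}$ be $S$ with record $\xi_{i,l}$ replaced by an independent copy. By symmetry and Theorem 1a,

$$\mathbb E[F_i(x_S)-F_{S_i}(x_S)]=\frac1{n_i}\sum_l\mathbb E\big[f_i(x_{S^{(i,l)}};\xi_{i,l})-f_i(x_S;\xi_{i,l})\big]\le\frac{2y_i}{\mu n_i}.$$

Multiply by $y_i$ and sum over $i$. Together with strong convexity and $\mathbb Eg_S(y)\le\mathbb EL_S(x(y),y)=g(y)$, this gives

$$g(y)+\frac\mu2\mathbb E\|x_S-x(y)\|^2\le\mathbb EL(x_S,y)\le\mathbb Eg_S(y)+\frac2{\mu n}\le g(y)+\frac2{\mu n}.$$

This proves part a and shows that $\mathbb Eg_S(y)\ge g(y)-2/(\mu n)$. Part b follows from McDiarmid's inequality, since the squared bounded differences of $g_S(y)$ sum to $\sum_iy_i^2/n_i\le1/n$. ∎

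## C Proof in the Curator Case

Every level has $\theta>1/(2m)$, so a $(w,\theta)$-sample contains at most $n(m+4/\theta)\le9mn$ records. For $y\in\mathcal Y_w$ it satisfies

$$\frac{y_i}{n_i}\le\frac\theta n,\qquad\sum_i\frac{y_i^2}{n_i}\le\frac\theta n.\tag{2}$$

For $w\in\mathcal W_\theta$, the nonnegative integers $w_i/\theta-1$ sum to at most $4/\theta$. Hence

$$|\mathcal W_\theta|\le(m+1)^{4/\theta}\le e^{4\Lambda/\theta}.\tag{3}$$

### C.1 Proof of Privacy

In Step 1, Theorem 1b and $w_i\ge\theta$ bound the sensitivity by $3\sqrt\theta/(\tau n)$. Its ratio to the noise standard deviation is at most $34\sqrt\Lambda/(\tau n)\le\varepsilon/(2\sqrt\Lambda)$. In Step 2, the score has sensitivity at most $\theta/n$, by Theorem 1a and (2). In Step 3, the sensitivity is at most $2/(\mu n')$, so the ratio is again at most $\varepsilon/(2\sqrt\Lambda)$. By Lemma 1, each release is $(\varepsilon,\delta)$-DP given the earlier ones.

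Over all $J$ calls, a record enters at most one release, and the earlier releases determine which records are read. On neighboring inputs, the releases have the same law until the differing record is read. The release that uses it is private. Everything afterwards is the same post-processing under both inputs. The whole transcript is therefore $(\varepsilon,\delta)$-DP.

### C.2 Generalization over Caps

Let $\beta=\tau^2/m$, so that $2me^{-2\Lambda}\le\beta$. Fix $w\in\mathcal W_\theta$ and let $S$ be a $(w,\theta)$-sample. Apply Theorem 2b to a maximizer of $g$ on $\mathcal Y_w$. Since $n\ge\Lambda/\tau^2$ and $\mu\ge\tau$, with probability at least $1-\beta$,

$$V_S(w)\ge V(w)-3\tau.\tag{4}$$

For fixed $x\in\mathcal X$, $y\in\mathcal Y_w$ and $k>0$, Hoeffding's inequality and (2) give

$$\Pr\big[L_S(x,y)-L(x,y)>k\tau\big]\le e^{-2k^2\Lambda/\theta}.\tag{5}$$

**Lemma 4.** With probability at least $1-\beta$, every $w'\in\mathcal W_{\theta/2}$ with $w'\le w$ satisfies $V_S(w')\le V(w')+3\tau$.

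*Proof.* By the minimax theorem, there is a point $x_{w'}$, not depending on $S$, with $\max_{y\in\mathcal Y_{w'}}L(x_{w'},y)=V(w')$. Since $\mathcal Y_{w'}\subseteq\mathcal Y_w$,

$$V_S(w')\le\max_{y\in\mathcal Y_{w'}}L_S(x_{w'},y)\le V(w')+\max_{y\in\mathcal Y_w}(L_S-L)(x_{w'},y).$$

The last function is linear in $y$, so its maximum is attained at a vertex of $\mathcal Y_w$. At a vertex, all but at most one coordinate lie in $\{0,w_i\}$. The coordinates sum to $1$, so all of them are multiples of $\theta$. There are thus at most $m^{1/\theta}$ vertices.

By (3), there are at most $e^{9\Lambda/\theta}$ pairs of a cap $w'$ and a vertex. A union bound using (5) with $k=3$ gives failure probability at most $e^{-9\Lambda/\theta}\le\beta$. ∎

### C.3 Proof of the Population Risk

*Proof of Theorem 3a.* In each step we condition on all earlier releases.

**Step 1.** With probability at least $1-2me^{-2\Lambda}\ge1-\beta$, every noise coordinate has magnitude at most $a$. Write $\hat y=\hat y_S$ and $U_i=(v_i+a)^2$. Then

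$$\hat y_i\le U_i\le(\sqrt{\hat y_i}+2a)^2\le2\hat y_i+\theta/4.$$

In particular, $\hat y\le w'\le w$. If $U_i\le\theta/2$, then $w_i'=\theta/2$. Otherwise $U_i\le2\hat y_i+U_i/2$, and so $w_i'-\theta/2\le U_i\le4\hat y_i$. Thus $w'\in\mathcal W_{\theta/2}$ and the algorithm continues.

Use Lemma 4, then $\hat y\in\mathcal Y_{w'}$, then $0\le\mathrm{Ent}\le\ln m$, and finally (4):

$$V(w')\ge V_S(w')-3\tau\ge g_S(\hat y)-3\tau\ge V_S(w)-(3+\ln m)\tau\ge V(w)-(6+\ln m)\tau.$$

Initially $V(w)=P^*$, and there are $\lceil\log_2m\rceil$ iterations. The final cap therefore satisfies $V(w)\ge P^*-O(\Lambda^2\tau)$.

**Step 2.** Now $\theta\le1/m$. We use the volume argument of [19]. Let $y^\circ$ maximize $g_S$ on $\mathcal Y_w$. The set $(1-\tau)y^\circ+\tau\mathcal Y_w$ has relative volume at least $\tau^m$, and $g_S\ge V_S(w)-2\tau$ on it. Hence

$$\Pr\big[g_S(\tilde y)<V_S(w)-3\tau\big]\le\tau^{-m}e^{-\varepsilon n\tau/(2\theta)}\le e^{-33m\Lambda}\le\beta.$$

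Take a $\tau$-net of $\mathcal Y_w$ in the $\ell_1$ norm, with at most $(3/\tau)^m\le e^{m\Lambda}$ points. At each net point, $g_S(y)-g(y)\le(L_S-L)(x(y),y)$. Apply (5) with $k=2$, a union bound, and the Lipschitz property of $g$ and $g_S$. With probability at least $1-\beta$, this gives $g_S\le g+4\tau$ throughout $\mathcal Y_w$. Together with (4),

$$g(\tilde y)\ge V(w)-10\tau\ge P^*-O(\Lambda^2\tau).$$

**Step 3.** Strong convexity of $L(\cdot,\tilde y)$ gives

$$\tfrac\mu2\|x(\tilde y)-x^*\|^2\le L(x^*,\tilde y)-g(\tilde y)\le P^*-g(\tilde y)=O(\Lambda^2\tau).$$

The fresh sample has $\sum_i\tilde y_i^2/n_i\le1/n'$. So Theorem 2a gives $\mu\,\mathbb E\|x_S(\tilde y)-x(\tilde y)\|^2\le4\tau$. The Gaussian noise $z$ satisfies $\mu\,\mathbb E\|z\|^2\le16\tau$. Projection does not increase the distance to $x^*$.

The failure events of Steps 1 and 2 have total probability $O(\beta\log m)=O(\tau^2)$. On them the output $x$ still satisfies $\mu\|x-x^*\|^2\le2/\tau$. Lemma 2 therefore applies with $K=O(\Lambda^2)$, and the excess risk is $O(\Lambda^3\tau)$.

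This is at most $\alpha$ for $\tau=\alpha/\big(C\ln^3\frac m{\alpha\delta}\big)$, with $C$ a large absolute constant. The budget is $O\big(J(mn\log m+n')\big)$, as claimed. ∎

*Proof of Theorem 3b.* We replace the two Gaussian releases.

In Step 1, choose $w'$ from $\{w'\in\mathcal W_{\theta/2}:w'\le w\}$ with probability proportional to $\exp\big(\frac{\varepsilon n}{2\theta}V_S(w')\big)$. By Theorem 1a, (2) and Lemma 1b, this is $(\varepsilon,0)$-DP. Rounding a maximizer of $g_S$ on $\mathcal Y_w$ up to positive multiples of $\theta/2$ produces a candidate with score $V_S(w)$. By (3),

$$\Pr\big[V_S(w')<V_S(w)-\tau\big]\le e^{8\Lambda/\theta}e^{-34\Lambda/\theta}\le\beta.$$

Lemma 4 and (4) then give $V(w')\ge V(w)-7\tau$.

In Step 3, take $n'=n+\lceil d/(\tau\varepsilon)\rceil$ and use noise with density proportional to $e^{-\varepsilon\mu n'\|z\|/2}$ [21]. This is $(\varepsilon,0)$-DP by the triangle inequality. The norm of $z$ has a Gamma distribution, so

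$$\mu\,\mathbb E\|z\|^2=\frac{4d(d+1)}{\mu(\varepsilon n')^2}\le8\tau.$$

The rest of the proof is unchanged, with $\delta$ omitted from the logarithms. ∎

## D Proof in the Decentralized Case

### D.1 Proof of Privacy and the Budget

Each record belongs to at most one batch over all calls. For a batch of size $b$, a value message contributes at most $1/b^2$ to the sum in Lemma 1a. A gradient message contributes at most $4d/b^2$.

If $m\le T$, the total for any record is at most $(T+4qd)/b^2\le\varepsilon^2/(4\Lambda)$. One call draws at most $m+T/q\le2m$ batches, and $q\le2T/m$.

If $m>T$, the total is at most $\min\{\varepsilon,\tau\}^2/(4\Lambda)$ for a record in a value batch. It is at most $\varepsilon^2/(4\Lambda)$ for a record in a gradient batch. One call reads $mb+Tb'$ records.

In both cases the board is $(\varepsilon,\delta)$-DP, and the number of records per call is

$$O\Big(m\Lambda T+\frac{m\sqrt{\Lambda T}}\varepsilon+\frac{\sqrt{\Lambda dT\min\{m,T\}}}\varepsilon\Big).\tag{6}$$

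### D.2 Proof of the Population Risk

*Proof of Theorem 4.* Let $h_{t,i}$ be the empirical risk of node $i$'s value batch in round $t$. Put $\tilde h_{t,i}=h_{t,i}$ if $m\le T$, and $\tilde h_{t,i}=F_i$ otherwise. Given the past and the current value batches, the mean of $\gamma_t$ is a subgradient of $\langle y_t,\tilde h_t(\cdot)\rangle$ at $x_t$. Also $\mathbb E\|\gamma_t\|^2\le2$. Write $\overline{\mathbb E}$ for $\frac1T\sum_{t=1}^T\mathbb E$.

**Descent.** As in [27], optimality of $x_{t+1}$ and Young's inequality give

$$\langle\gamma_t,x_t-x^*\rangle+r(x_{t+1})-r(x^*)\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2}{2\eta}+\frac\eta2\|\gamma_t\|^2.$$

Sum over $t$, using convexity and $r(x_1)=0\le r(x_{T+1})$. This yields

$$\overline{\mathbb E}\big[\langle y_t,\tilde h_t(x_t)-\tilde h_t(x^*)\rangle+r(x_t)-r(x^*)\big]\le2\tau.\tag{7}$$

**Ascent.** The multiplicative update satisfies

$$\sum_t\ln\sum_iy_{t,i}e^{\eta v_{t,i}}=\ln\Big(\frac1m\sum_ie^{\eta\sum_tv_{t,i}}\Big)\ge\eta\sum_t\langle y^*,v_t\rangle-\ln m.$$

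By Jensen's inequality and Hoeffding's lemma, the conditional mean of the $t$-th term on the left is at most $\eta\langle y_t,h_t(x_t)\rangle+\eta^2/8+\eta^2/2$. Hence

$$\overline{\mathbb E}\langle y^*-y_t,h_t(x_t)\rangle\le(1+\ln m)\tau.\tag{8}$$

**Reuse of the value batches.** We claim that

$$\overline{\mathbb E}\langle y_t,h_t(x_t)-\tilde h_t(x_t)\rangle\le3\tau.\tag{9}$$

For $m\le T$ the left side is zero. For $m>T$ we use the fact that privacy implies generalization [24]. By D.1, the board is $(\tau,\tau/m)$-DP in each record $\xi$ of node $i$'s value batch. Compare with the run in which $\xi$ is replaced by an independent copy. This gives

$$\mathbb E[y_{t,i}f_i(x_t;\xi)]\le e^\tau\,\mathbb E[y_{t,i}F_i(x_t)]+\tau/m.$$

Average over the batch and sum over $i$. The resulting error is at most $e^\tau-1+\tau\le3\tau$, which proves (9).

Adding (7), (8) and (9) gives

$$\overline{\mathbb E}\big[\langle y^*,h_t(x_t)\rangle+r(x_t)-\langle y_t,\tilde h_t(x^*)\rangle-r(x^*)\big]\le(6+\ln m)\tau.\tag{10}$$

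**Distance to the saddle point.** We compare with the population saddle point, as in [10], and linearize there, as in [29]. Since $x^*$ minimizes $L(\cdot,y^*)$, there are $s_i\in\partial F_i(x^*)$ with

$$\Big\langle\sum_iy_i^*s_i+\nabla r(x^*),\,x-x^*\Big\rangle\ge0\qquad\text{for all }x\in\mathcal X.$$

Every subgradient of an expectation of finite convex functions is the expectation of a measurable selection of subgradients [28]. So $s_i=\mathbb Es_i(\xi)$, with $s_i(\xi)\in\partial f_i(x^*;\xi)$ and $\|s_i(\xi)\|\le1$.

At the start of the call, split each unread stream into blocks of size $b$. Every value batch in use is among the first $T$ blocks of its node. Let $\zeta$ be the maximum, over these $mT$ blocks $Q$ with their nodes $i$, of

$$\Big|\frac1b\sum_{\xi\in Q}f_i(x^*;\xi)-F_i(x^*)\Big|+\Big\|\frac1b\sum_{\xi\in Q}s_i(\xi)-s_i\Big\|.$$

Each such quantity has mean at most $2/\sqrt b$ and bounded differences $3/b$. McDiarmid's inequality and a union bound give $\mathbb E\zeta=O\big(\sqrt{\ln(mT)/b}\big)=O(\tau)$.

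The subgradient inequality now gives, for every $t$,

$$\langle y^*,h_t(x_t)\rangle+r(x_t)\ge P^*+\tfrac\mu2\|x_t-x^*\|^2-\zeta.$$

Also $\langle y_t,\tilde h_t(x^*)\rangle+r(x^*)\le P^*+\zeta$. Substituting both bounds into (10) gives $\mu\,\overline{\mathbb E}\|x_t-x^*\|^2=O(\Lambda\tau)$. By convexity, the same bound holds for the averaged output.

Lemma 2 applies with $K=O(\Lambda)$. Choosing $\tau$ as in Appendix C.3 and using (6) proves the theorem. ∎

## E Proof of the Lower Bounds

Let $N$ be the budget and $N_i$ the number of records read at node $i$. We prove the terms of Theorem 5 separately. The largest of them is within a constant factor of their sum.

### E.1 The Terms $m/\alpha^2$ and $m/(\alpha\varepsilon)$

Identify $\mathcal X$ with the segment $[0,1]$ and let $\rho=16\alpha$. For $\xi\in\{0,1\}$, set

$$f_1(x;\xi)=\tfrac12\big(\tfrac12+\rho+\rho x\big),\qquad f_i(x;\xi)=\tfrac12(\xi+\rho-\rho x)\quad(i\ge2).$$

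Under the null, all records are Bernoulli$(1/2)$ and the excess risk is $\rho x/2$. Under alternative $j\ge2$, node $j$ instead has mean $1/2+2\rho$, and the excess risk is $\rho(1-x)/2$. Accuracy forces $\mathbb E_0\hat x\le1/8$ and $\mathbb E_j\hat x\ge7/8$. The two output laws are therefore at total variation distance at least $3/4$.

Choose $j\ge2$ with $\mathbb E_0N_j\le2N/m$, and put $n=\lfloor8N/m\rfloor$. Then $\Pr_0[N_j>n]\le1/4$. Consider a hybrid input in which the first $n$ records of node $j$ follow the null and the rest follow the alternative. Its output law is within $1/4$ of the null law. It is thus at distance at least $1/2$ from the alternative law.

We bound this last distance from above in two ways.

- The KL divergence per record is at most $16\rho^2$. Pinsker's inequality gives the bound $\rho\sqrt{8n}$.
- The inputs can be coupled to differ in $2\rho n$ records on average, as in [26]. Each change moves the output law by at most $\varepsilon+\delta\le2\varepsilon$. This gives the bound $4\rho n\varepsilon$.

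Hence $n\ge\max\{1/(32\rho^2),1/(8\rho\varepsilon)\}$. Since $N\ge mn/8$, both terms follow in both models.

### E.2 The Dimension Terms under Approximate Privacy

Let $\mathcal X$ be the ball of radius $1/2$ about the origin. Choose $k\le m$ with $s:=16\alpha\sqrt k\le1$. For $i\le k$, let $f_i(x;\xi)=\frac12-\langle x,\xi\rangle/\sqrt d$, and generate the records as in Lemma 3 from independent means $u_i$. The other nodes have zero loss. Then

$$R(x)=\frac12-\frac1{\sqrt d}\min_{i\le k}\langle x,u_i\rangle.$$

**The optimal margin.** Let $U$ have columns $u_1,\dots,u_k$. A $d\times k$ matrix with i.i.d. centered, unit-variance, bounded entries has least singular value at least $\sqrt d-C\sqrt k-t$ with probability at least $1-2e^{-ct^2}$. Here $C,c>0$ depend only on the bound [30, Theorem 5.39]. Apply this to $\sqrt3\,U/s$. It gives an absolute constant $C_0$ such that $\mathbb E\sigma_{\min}(U)\ge s\sqrt d/2$ whenever $d\ge C_0k$. In that case, the minimax theorem yields

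$$\mathbb E\max_{x\in\mathcal X}\min_{i\le k}\langle x,u_i\rangle=\frac12\,\mathbb E\min_{y\in\Delta_k}\|Uy\|\ge\frac{s\sqrt d}{4\sqrt k}.\tag{11}$$

**The algorithm's margin.** Let $\Pi$ be the board. Let $\hat u_i(\Pi)=\mathbb E[u_i\mid\Pi]$, choosing a version that takes values in $[-s,s]^d$ everywhere.

The nodes' triples (mean, stream, private coins) are independent at the start. Given the board so far, each message is a function of one triple. By induction, the triples remain independent given $\Pi$. Therefore $\mathbb E\langle\hat u_i,\hat u_j\rangle=\mathbb E\langle u_i,u_j\rangle=0$ for $i\ne j$, and

$$\mathbb E\min_{i\le k}\langle\hat x,u_i\rangle\le\frac1k\,\mathbb E\Big\langle\hat x,\sum_{i\le k}\hat u_i\Big\rangle\le\frac1{2k}\Big(\sum_{i\le k}\mathbb E\|\hat u_i\|^2\Big)^{1/2}.\tag{12}$$

Put $n=\lfloor64N/k\rfloor$, so that $\sum_i\Pr[N_i>n]\le k/64$. Let $\Pi^{(i)}$ be the board obtained with the same coins when all records after the $n$-th at node $i$ are replaced by a fixed record. It equals $\Pi$ unless $N_i>n$.

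The vector $\hat u_i(\Pi^{(i)})$ is a DP function of the first $n$ records of node $i$. The other nodes act as independent randomness. Lemma 3 with $M=s\sqrt d$ gives

$$\mathbb E\|\hat u_i\|^2=\mathbb E\langle\hat u_i(\Pi),u_i\rangle\le2s^2d\,\Pr[N_i>n]+3n\varepsilon s^3\sqrt d.$$

Suppose that $N\le k\sqrt d/(6144\,s\varepsilon)$. Then these bounds sum to at most $ks^2d/16$, so (12) is at most $s\sqrt d/(8\sqrt k)$. By (11), the expected excess risk is at least $s/(8\sqrt k)=2\alpha$, a contradiction. We have proved

$$N=\Omega\Big(\frac{\sqrt{kd}}{\alpha\varepsilon}\Big)\qquad\text{whenever}\quad1\le k\le\min\Big\{m,\frac1{256\alpha^2},\frac d{C_0}\Big\}.$$

For part c, take $k=\lfloor\min\{m,1/(256\alpha^2)\}\rfloor$. If $d<C_0k$, then $\sqrt{kd}=O(m)$, and E.1 already gives the claim.

For part a, take $k=1$ and let $\Pi$ be the curator's output. No conditional independence is needed in this case. If $d<C_0$, then E.1 again suffices.

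### E.3 The Dimension Term under Pure Privacy

We use a packing argument [21]. Let $\mathcal U$ be a maximal set of unit vectors with pairwise distances greater than $1/2$. The spherical caps $\{z:\langle z,u\rangle\ge7/8\}$, $u\in\mathcal U$, cover the sphere. Each has measure at most $e^{-d(7/8)^2/2}$, so $|\mathcal U|\ge e^{d/3}$.

On the ball of radius $1/2$, give node 1 the loss $\frac12-\langle x,\xi\rangle$ and give the other nodes zero loss. Under instance $u\in\mathcal U$, a record equals $u$ with probability $s=128\alpha$ and equals $0$ otherwise. The excess risk is at least $s\|x-u/2\|^2$. By Markov's inequality, the output lies with probability at least $1/2$ in the ball $B_u$ of radius $1/8$ about $u/2$. These balls are disjoint.

Only the first $N$ records of node 1 can be read. Let $P_0$ be the output law when they are all zero. Group privacy gives

$$\tfrac12\le(1-s+se^\varepsilon)^NP_0(B_u)\le e^{2s\varepsilon N}P_0(B_u).$$

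Summing over $u$ gives $2s\varepsilon N\ge d/3-\ln2$. Thus $N=\Omega(d/(\alpha\varepsilon))$ for $d\ge3$, and E.1 covers $d\le2$. This completes the proof of Theorem 5. ∎
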